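# Identifying Models from Underreported Data: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When a binary exposure is underreported, the recorded data may fit several different outcome models equally well. Adams, Ji, Wang and Saria (2019) showed that one error-prone report identifies all parameters, provided that the error-free model is identifiable and no propensity function in it is a scaled-down copy of another. We give a direct proof of their theorem at full strength. It reads off the underreporting rate and the error-free distribution together from two linear identities. The original intermediate claim about the outcome model is not needed, nor is a separate result for a known rate. We also treat logit, probit and complementary log-log propensity models by one argument, and give examples showing the role of the assumptions.

## 1 Introduction

Observational studies often depend on what subjects say about themselves, and some subjects do not disclose behaviors such as smoking or drug use. The group recorded as unexposed then contains exposed subjects, which can bias comparisons between groups. Before adjusting for this bias, an analyst needs to know whether the recorded data determine the quantity of interest at all.

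Three routes are available. The error rate can be estimated from auxiliary data, varied over a plausible range, or fitted together with the rest of the model. The last route asks the least of the data, so it depends most on an identifiability theorem. For underreporting, this is Theorem 1 of Adams et al. (2019).

Our contribution is a simpler proof of that theorem (Section 4.1). The original is already short, and we keep its device of comparing two reporting probabilities through their ratio. The saving comes from leaving the joint distribution of outcome and exposure unfactored and using the fact that underreporting preserves the outcome margin. What remains is one division by a positive constant, one sum and one subtraction, with no appeal to any other result. We then verify the theorem's condition for regression models (Section 4.2) and examine its limits (Section 5).

## 2 Background

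We first recall the existing argument, which is the only proof of the theorem that we know of. It starts from two parameter values that give the same observed distribution, and in complete form it has three stages.

**Outcome model.** The probability of an outcome together with a positive report is factored into a reporting probability, a propensity and an outcome probability. An inner argument by contradiction, based on a quotient of propensities and on normalization, shows that the two outcome models agree for exposed subjects. The quotient is undefined where the propensities vanish, which the hypotheses allow, so such points need separate attention.

**Unequal rates.** The outcome factor is cancelled. If the two underreporting rates differ, one propensity is then a scaled-down copy of the other, contrary to hypothesis.

**Equal rates.** This case is left implicit in the published proof. It is supplied by Proposition 1 of the same paper, which uses the invertibility of the error map at a known rate.

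The proof below removes the first stage and replaces the other two by a single computation.

## 3 Model

Let $Y\in\{0,1\}$ be an outcome, $A\in\{0,1\}$ an unobserved exposure, and $\tilde A\in\{0,1\}$ its reported value. The covariates $X$ range over a set $\mathcal X\subseteq\mathbb R^d$. As in Adams et al. (2019), the report is independent of $(X,Y)$ given $A$, and there are no false positives. An exposed subject fails to report with probability $\tau\in[0,1)$. The restriction $\tau<1$ appears in the proof of their Proposition 1, and the theorem is false without it (Section 5).

A propensity model indexed by $\phi\in\Phi$ and an outcome model indexed by $\theta\in\Theta$ define the *error-free model*

$$p(y,a\mid x)=p_\phi(a\mid x)\,p_\theta(y\mid a,x).$$

Its propensity function is

$$\pi_\phi(x)=p_\phi(A=1\mid x)=\sum_y p(y,1\mid x).$$

The *observed model* is the distribution $q$ of $(Y,\tilde A)$ given $X$. Its cells are $q(y,1\mid x)=(1-\tau)p(y,1\mid x)$ and $q(y,0\mid x)=p(y,0\mid x)+\tau p(y,1\mid x)$. Write $p(y\mid x)$ and $q(y\mid x)$ for the outcome margins. The first cell and the sum of the two cells give

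$$q(y,1\mid x)=(1-\tau)\,p(y,1\mid x),\qquad q(y\mid x)=p(y\mid x). \tag{1}$$

## 4 Identifiability

We call a model *identifiable* if two parameter values that give the same distribution at every $x\in\mathcal X$ must be equal. Primes mark objects that belong to a second parameter value $(\tau',\phi',\theta')$.

### 4.1 Single error-prone observation

Here $\tau$ is unknown and each subject reports once.

**Theorem 1** (Adams et al., 2019). *Suppose that the error-free model is identifiable and that*

$$\pi_\phi\neq\alpha\,\pi_{\phi'}\ \text{ as functions on }\mathcal X,\quad\text{for all }\phi,\phi'\in\Phi\text{ and }\alpha\in[0,1). \tag{2}$$

*Then the observed model is identifiable: $q$ determines $(\tau,\phi,\theta)$.*

*Proof.* Let $q=q'$, labelled so that $\tau\le\tau'$, and put $\alpha=(1-\tau')/(1-\tau)\in[0,1]$. By (1), for all $x$ and $y$,

$$p(y,1\mid x)=\alpha\,p'(y,1\mid x),\qquad p(y\mid x)=p'(y\mid x). \tag{3}$$

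Summing the first identity over $y$ gives $\pi_\phi=\alpha\pi_{\phi'}$, so (2) forces $\alpha=1$, that is, $\tau=\tau'$. The first identity now says that $p$ and $p'$ agree at $a=1$, and subtracting it from the second shows that they agree at $a=0$. Since the error-free model is identifiable, $(\phi,\theta)=(\phi',\theta')$. ∎

Informally, (3) says that $p$ is what one would observe by underreporting $p'$ at rate $1-\alpha$. Two explanations of the same data can therefore differ only in that one of them treats some of the concealed exposure as a true absence of exposure. Condition (2) prevents the propensity model from doing this.

The only divisor in the proof is $1-\tau$, so vanishing propensities and outcome probabilities need no special treatment. The known-rate result of Adams et al. is the same computation with $\alpha=1$ from the start, in which case (2) is not used.

### 4.2 Bernoulli regression models

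To apply Theorem 1, one must check (2). Adams et al. do this for three link functions $\Psi$ by computing $\Psi(\alpha\Psi^{-1}(u))$ for each and noting that it is nonlinear. One argument covers all three, and it makes the requirement on the covariates explicit.

**Corollary 1.** *Let $\pi_\phi(x)=F(\phi_0+\phi_X^\top x)$, where $F:\mathbb R\to[0,1]$ is real analytic and $F(u)\to1$ as $u\to\infty$. Suppose that, for each $\phi\in\Phi$, the set $\mathcal X$ contains a line segment on which $\pi_\phi$ is not constant. Then (2) holds.*

*Proof.* Let $\pi_\phi=\alpha\pi_{\phi'}$ with $\alpha\ge0$. Parameterizing the segment for $\phi$ by $t\in[0,1]$ gives

$$F(b+st)=\alpha F(b'+s't)$$

for constants $b,s,b',s'$ with $s\ne0$. Real analytic functions on $\mathbb R$ that agree on an interval agree everywhere, so this holds for all real $t$. The right side is at most $\alpha$, while the left side tends to $1$ as $st\to\infty$. Hence $\alpha\ge1$. ∎

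The inverse logit, probit and complementary log-log links are $1/(1+e^{-u})$, the standard normal distribution function, and $1-\exp(-e^u)$. Each is real analytic and tends to $1$.

When $\mathcal X$ is convex, the segment assumption says only that each $\pi_\phi$ is nonconstant, which is the dependence of $A$ on $X$ assumed by Adams et al. When $\mathcal X=\mathbb R^d$, the displayed identity holds for all $t$ from the outset, and analyticity is unnecessary.

## 5 Examples

The following examples show what the assumptions exclude. None of them is used in the proofs above.

**No one reports.** Let $\mathcal X=\mathbb R$ and $\pi_\phi(x)=1/(1+e^{-\phi-x})$ with $\phi\in\mathbb R$. Let $Y\sim\mathrm{Bern}(\theta)$ be independent of $(A,X)$. The error-free model is identifiable, and (2) holds by Corollary 1. At $\tau=1$, however, $\tilde A$ is always zero and $q$ does not depend on $\phi$. This endpoint must therefore be excluded. Our proof needs only the smaller of the two rates to be below one, so a parameter with $\tau<1$ is still distinguished from every competitor with $\tau'=1$.

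**The exposure has no effect.** Let the parameters range over $[0,1)\times\Phi\times\Theta$, and suppose that some $\theta$ satisfies $p_\theta(y\mid0,x)=p_\theta(y\mid1,x)$ for all $x$ and $y$. At this $\theta$, the distribution $q$ depends on $(\tau,\phi)$ only through $(1-\tau)\pi_\phi$. If $\pi_\phi=\alpha\pi_{\phi'}$ with $0<\alpha<1$, then $(0,\phi,\theta)$ and $(1-\alpha,\phi',\theta)$ give the same $q$. If $\alpha=0$, then $(0,\phi,\theta)$ and $(1/2,\phi,\theta)$ do. Thus (2) is also necessary whenever the outcome model allows a null effect.

**The covariate is binary.** Let $\mathcal X=\{0,1\}$. With an intercept and a slope, each of the three links can represent both $(\pi(0),\pi(1))=(0.1,0.2)$ and $(\pi(0),\pi(1))=(0.2,0.4)$. In both cases $A$ depends on $X$, yet (2) fails with $\alpha=1/2$. For general covariate sets, dependence alone is therefore not enough in Corollary 1.

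## 6 Related work

Besides Adams et al. (2019), to whom the theorem and the ratio $\alpha$ are due, two lines of work are close to ours. In ecology, (2) is essentially the resource selection probability function condition of Lele and Keim (2006). Sólymos and Lele (2016), who also credit it to Gilbert et al. (1999), use it to separate detection from occupancy in single-visit surveys, and they warn about purely categorical covariates. That argument separates the factors of a product of probabilities. It does not involve a further outcome that depends on the hidden state. Adams et al. present their results as extensions of this line of work.

In learning from positive and unlabeled data, the first identity in (1), summed over $y$, is Lemma 1 of Elkan and Noto (2008). The last step of Corollary 1 uses an idea familiar in that field: a class probability with supremum one fixes the labelling rate. Lemma 3.2 of Bourazas et al. (2026) is a recent statement of it. Duan et al. (2021) give necessary and sufficient conditions for identifying logistic regression when the response is misclassified in both directions. Their conditions cover fully discrete covariates, which Corollary 1 does not.

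## 7 Discussion

Underreporting rescales the exposed cells of the joint distribution and leaves the outcome margin fixed. Both facts are elementary and well known. We have shown that they give the identifiability theorem of Adams et al. directly, without an intermediate identification of the outcome model or a split into cases.

Two further points follow from the form of the argument. First, it does not depend on $Y$ being binary. For an arbitrary outcome space, replace $y$ in (1) and (3) by an event $\{Y\in B\}$, and take $B$ to be the whole space in place of summing over $y$. Second, it concerns exact equality of distributions. If two propensity functions are nearly proportional over the observed covariates, $\tau$ can be identifiable and still be hard to estimate, as the simulations of Adams et al. suggest. Guarantees at a finite sample size would call for a quantitative version of (2).
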